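# Convexity and Connectedness Characterize Efficient Real-Time Selection Under Regular Interactive Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time selection rules can control both the false selection rate (FSR) and the similarity of the selected sample at every moment. We ask when this can be done while selecting as many individuals as the constraints allow. The stream is i.i.d. with unknown law, local false discovery rates are observed, and the constraints hold along the sample path. We assume a smooth interactive constraint at a regular level, and a supply of promising candidates throughout the covariate space. The answer then depends only on the shape of the set of admissible sample compositions. The optimal selection rate is attainable uniformly over laws and stopping times if and only if this set is convex. It is attainable almost surely under each law if and only if the set is connected. We also determine the minimax regret in every case. With an unknown horizon, its order in the limit-superior sense is $\sqrt T$, $T/(\log T\cdot\log\log T\cdots)$ or $T$, according as the set is convex, connected but not convex, or disconnected. With a known horizon, it is $T^{2/3}$ for every nonconvex set.

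## 1 Introduction

Recruiters, marketers and recommendation systems often accept or decline individuals as they arrive, before their responses are known. Huo, Lu, Ren and Zou [12] formulated this task with two kinds of requirement. An *individual constraint* bounds an average cost, such as the FSR. An *interactive constraint* bounds a joint property of the selected sample, such as its average pairwise similarity. Their II-COS rule selects an arrival whenever both requirements remain satisfied, so the user may stop at any time.

**Our Goal and Motivation.** A rule that selects nobody also satisfies both requirements, so validity must be weighed against speed. In [12], speed is examined by simulation, and constraints such as the Gini index are left for future work. We ask *which interactive constraints allow a real-time rule to reach the best possible selection rate.*

The difficulty is that past selections stay in the sample. The best composition must be learned from the stream. By the time it is learned, the rule may already hold a large sample of another composition.

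**A motivating example: choosing a similarity.** Among the similarities suggested in [12] are the RBF kernel and the absolute cosine. Take covariates on the unit circle and streams satisfying the coverage condition below. With the RBF kernel at any strictly feasible level, a rule can stay within $O(\sqrt T)$ expected selections of the optimum at every horizon $T$. With the absolute cosine at any level in $(2/\pi,1)$, no rule can guarantee even $O(T/\log^{1.01}T)$ at every horizon.

### 1.1 Our Contributions

We study i.i.d. streams with observed local false discovery rates (lFDR) and pathwise constraints. The interactive constraint is any smooth function of a Hilbert-valued average. Its level must be regular (Assumption 2.1). The stream must cover the covariate space (Assumption 2.2), and the negative results take the coverage constant small. Let $\mathcal F$ be the set of admissible compositions.

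- The optimal rate is attainable uniformly over laws and stopping times **if and only if $\mathcal F$ is convex** (Theorem 3.1). The main step shows that the FSR constraint turns *any* nonconvexity into a tie between separated optimal selections.
- The optimal rate is attainable almost surely under every law **if and only if $\mathcal F$ is connected** (Theorem 3.2). Our procedure moves an existing sample through $\mathcal F$ without violating either constraint.
- We give matching upper and lower regret bounds in all cases, with known and unknown horizon (Theorem 3.3).
- A pairwise similarity with at least two negative directions gives a nonconvex $\mathcal F$ at every level strictly between its extremes (Corollary 3.4).

### 1.2 Related Works

**Predictive Inference.** Jin and Candès [13] control the FSR with conformal p-values. Wu et al. [17] and Nair et al. [14] add diversity in the offline setting. Online selection with limited feedback is studied in [10, 11]. Our model extends the oracle model of [12], with the FSR as the individual constraint.

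**Online Testing and Allocation.** Gang et al. [9] control a running average of lFDR values. For that single linear constraint, Ao et al. [2] prove regret of order $\sqrt T$ and introduce safety buffers. Agrawal and Devanur [1] treat convex constraints, and Do et al. [7] treat proportional representation. Both obtain regret and constraint violation of order about $\sqrt T$. The convex rate is therefore familiar. What is new here is the necessity of convexity and the treatment of all regular nonconvex constraints.

**Nonconvex Problems.** The closest work is by Fournier et al. [8], who keep an average payoff inside a set while approaching a target. They characterize the open convex case. For nonconvex sets they give sufficient conditions based on intermediate targets, an idea we also use. They do not study selection rates. Ozbay and Kamble [16] obtain the exponent $2/3$ for one nonconcave bandit objective with known horizon.

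Our steering step adapts Blackwell's rule [5], and our greedy step adapts drift-plus-penalty [15]. The first step of Lemma A.6 is a variant of the Bunt–Motzkin theorem on nonunique nearest points. Products of iterated logarithms arise in unbounded search [4], and randomly shifted schedules in linear search [3].

## 2 Cell-Routed Online Selection Procedure

### 2.1 Problem Formulation

At time $t$ we observe $(X_t,L_t)\in\mathcal X\times[0,1]$, drawn independently from an unknown law $P$. Here $\mathcal X$ is a compact metric space, and $X_t$ collects the covariates that enter the interactive constraint. The lFDR $L_t$ is the probability, given all covariates, that the unobserved response misses the target region. It may depend on covariates other than $X_t$, so any joint law can occur.

A procedure chooses $\delta_t\in\{0,1\}$ irrevocably. It may use the arrivals so far, a random seed, and a historical sample of fixed size from $P$. Put
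$$w_t=1-L_t,\qquad N_t=\sum_{i\le t}\delta_i,\qquad W_t=\sum_{i\le t}\delta_iw_i .$$

**Individual Constraint.** For a level $\alpha\in(0,1)$, we require
$$\sum_{i\le t}\delta_i(L_i-\alpha)\le0. \tag{1}$$
This is the inequality through which [12] controls the FSR. It is equivalent to $W_t\ge(1-\alpha)N_t$.

**Interactive Constraint.** Let $\varphi$ map $\mathcal X$ continuously into the unit ball of a separable Hilbert space $\mathbb H$. Let $\Phi:\mathbb H\to\mathbb R$ have a $\nu$-Lipschitz gradient, where $\nu>0$. The *composition* of the sample is
$$m_t=W_t^{-1}\sum_{i\le t}\delta_iw_i\varphi(X_i).$$
It lies in the closed convex hull $M$ of $\varphi(\mathcal X)$, which is compact. The admissible set at level $K$ is
$$\mathcal F=\{m\in M:\Phi(m)\le K\}.$$

A procedure is **valid** if, for some constant $B$, almost surely at every time it satisfies (1) and
$$\Phi(m_t)\le K+B/W_t\quad\text{whenever }N_t\ge1. \tag{2}$$
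It is **exactly valid** if, in addition, $m_t\in\mathcal F$ once $N_t$ exceeds a fixed constant. Our procedures are exactly valid. Our lower bounds apply to all valid procedures.

To recover pairwise constraints, let $g$ be a difference of two continuous positive semidefinite kernels. On a finite $\mathcal X$, every symmetric $g$ has this form. Stacking and rescaling the two feature maps gives a quadratic $\Phi$ with $\Phi(\int\varphi\,dp)=\iint g\,dp\,dp$. Then
$$W_t^2\{\Phi(m_t)-K\}=2\sum_{i<j\le t}\delta_i\delta_jw_iw_j\{g(X_i,X_j)-K\}+\sum_{i\le t}\delta_iw_i^2\{g(X_i,X_i)-K\}.$$
Oracle II-COS keeps the first sum nonpositive, so it is valid. Conversely, if $g(x,x)\ge K$ for all $x$, then $m_t\in\mathcal F$ implies the II-COS inequality.

**Assumption 2.1 (Regular level).** The set $\mathcal F$ is nonempty. For each $m\in M$ with $\Phi(m)=K$, some $x\in\mathcal X$ satisfies $\langle\nabla\Phi(m),\varphi(x)-m\rangle<0$.

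**Assumption 2.2 (Coverage).** The law belongs to the class $\mathcal P=\mathcal P(r,\kappa)$ defined by
$$P\{\|\varphi(X)-\varphi(x)\|\le r,\ L\le\alpha-\kappa\}\ge\kappa\quad\text{for all }x\in\mathcal X.$$

The first assumption says that a binding constraint can be relieved by some kind of candidate. The second says that promising candidates appear near every covariate value. Both are in force below. We fix $r\in(0,r_0]$, where $r_0$ comes from Lemma A.1. Procedures may know $r$ and $\kappa$.

**Efficiency.** A *rule* is a measurable selection probability $a(X,L)\in[0,1]$. The *capacity* is
$$\rho=\rho(P)=\sup\big\{\mathbb Ea:\ \mathbb E[a(L-\alpha)]\le0,\ \ \mathbb E[aw\varphi(X)]\in\mathbb E[aw]\,\mathcal F\big\}.$$
By Lemma A.3, the best fractional selection made in hindsight from $T$ arrivals has expected size $\rho T+O(\sqrt T)$.

A procedure is **efficient** if $\liminf_tN_t/t\ge\rho$ almost surely for every $P\in\mathcal P$. Equivalently, it makes $n$ selections in time at most $(1+o(1))n/\rho$. It is **uniformly efficient** if, for every $\varepsilon>0$,
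$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\ \Pr\{N_t<(\rho-\varepsilon)t\text{ for some }t\ge n\}=0 .$$
This protects the user at all sufficiently late stopping times at once. The worst-case regret is
$$\mathrm{Reg}_T=\sup_{P\in\mathcal P}\{\rho T-\mathbb EN_T\}.$$

### 2.2 Oracle Selection Procedure

We cover $\mathcal F$ by convex *cells*, and first suppose that an oracle names a good one. For $m\in\mathcal F$, define the ball
$$G_m=\{y\in\mathbb H:\Phi(m)+\langle\nabla\Phi(m),y-m\rangle+\tfrac\nu2\|y-m\|^2\le K\}.$$
It contains $m$ and lies in $\{\Phi\le K\}$. Let $\mathcal G$ be the family of these balls, with the Hausdorff distance $d$. If $\mathcal F$ is convex, let $\mathcal G$ consist instead of the single cell $G_*$ of Lemma A.1.

An *anchor* of a cell $G$ is a point $z\in M$ whose ball of radius $4r$ lies in $G$. Two cells are *adjacent* if they share an anchor. Fix $R\ge1$ such that all cells lie in the ball of radius $R$ about the origin.

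Represent an arrival by $\xi=(w,\,w\varphi(X),\,\alpha-L)$, so that $\|\xi\|^2\le3$. For $v=(W,S,b)\in\mathbb R\times\mathbb H\times\mathbb R$, define
$$\beta_G(v)=\inf_{\|u\|=1}\Big\{W\sup_{y\in G}\langle u,y\rangle-\langle u,S\rangle\Big\},\qquad \mathrm{sl}_G(v)=\min\{\beta_G(v),b\}.$$
Both functions are positively homogeneous, superadditive and $2R$-Lipschitz. For $W>0$, we have $\beta_G(v)\ge0$ exactly when $S/W\in G$. Moreover,
$$|\beta_G(v)-\beta_{G'}(v)|\le|W|\,d(G,G'). \tag{3}$$
The set $\Gamma_G=\{\mathrm{sl}_G\ge0\}$ is a closed convex cone. Put $\rho_G=\sup\{\mathbb Ea:\mathbb E[a\xi]\in\Gamma_G\}$, so that $\rho=\sup_G\rho_G$. We use the constants
$$B_0=2+\frac2r,\quad c_1=\min\{2r(1-\alpha),\kappa\},\quad \gamma=\frac{\kappa(1-\alpha)\min\{2r,\kappa\}}{2R},\quad C_1=\frac{R(4+1/\gamma)}{c_1}.$$

**Steering toward $z$.** Let $E$ be the sum of $w_i(\varphi(X_i)-z)$ over the individuals selected so far in this steering run. Select the new arrival if and only if
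$$L\le\alpha-\kappa\quad\text{and}\quad\langle E,\varphi(X)-z\rangle\le r\|E\|.$$

**The routine for a cell $G$.** Maintain one steering run toward an anchor of $G$. At the routine's $s$-th step, pass the arrival to that run if it has made fewer than $C_1\sqrt s$ selections. Otherwise take a *greedy step*. Let $v$ be the sum of $\xi_i$ over this routine's earlier greedy selections, and let $D(v)=\operatorname{dist}(v,\Gamma_G)$. Select if and only if
$$D(v+\xi)^2-D(v)^2\le\sqrt s\;\mathbb I\{D(v)\le\sqrt s/(2\gamma)\}.$$

**Proposition 2.3.** *Under Assumptions 2.1 and 2.2, run the routine for a cell $G$. On every input, the sum of $\xi_i$ over its selections always has $\beta_G\ge-B_0$ and $b\ge0$. Moreover,*
$$\rho_Gt-N_t\le C\sqrt t+Q_t,$$
*where $Q$ is a mean-zero martingale with increments bounded by $C$. The constant does not depend on $G$ or on $P\in\mathcal P$.*

### 2.3 Data-driven Procedure

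Let $\widehat\rho_{G,n}$ be $\rho_G$ computed under the empirical law of the first $n$ arrivals. Let $\mathcal G_n$ be a fixed finite $1/n$-net of $\mathcal G$.

> **Algorithm 1: Cell-routed online selection, for connected $\mathcal F$**
>
> **Initialization.** Draw $x_0$ uniformly from $(0,1)$. Set $x_{k+1}=e^{x_k}$ and $t_k=\lceil x_k^8\rceil$. Decline all arrivals up to time $t_0$.
>
> **Planning.** After arrival $n=t_k$, call $G\in\mathcal G_n$ a candidate if $\widehat\rho_{G,n}$ is within $n^{-1/4}$ of its maximum over $\mathcal G_n$. Let $\widehat G_k$ be a candidate closest to $\widehat G_{k-1}$. For $k=0$, take any candidate.
>
> **Moving.** Take a shortest chain of adjacent cells from $\widehat G_{k-1}$ to $\widehat G_k$, with at least one step. For each step $(G,G')$, start a fresh steering run toward a common anchor. End it when $\beta_{G'}(\sum_{i\le t}\delta_i\xi_i)\ge2B_0$. For $k=0$, use the single step $(\widehat G_0,\widehat G_0)$. Complete moves in the order in which they were planned.
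>
> **Online decisions.** Once no move is pending, run a fresh routine for the latest planned cell until the next planning time.

We also use two versions with a single plan.

- For convex $\mathcal F$, take $t_0=0$ and $\widehat G_0=G_*$.
- For a known horizon $T$ and any $\mathcal F$, take $t_0=\lceil T^{2/3}\rceil$ and let $\widehat G_0$ maximize $\widehat\rho_{G,t_0}$ over $\mathcal G_{t_0}$.

**Estimated lFDR.** The procedures can be run on an estimate with $|\widehat L-L|\le\Delta<1-\alpha$. The true average lFDR of the sample is then at most $\alpha+\Delta$. Its true composition is within $2\Delta N_t/W_t\le2\Delta/(1-\alpha-\Delta)$ of the computed one. Coverage and capacity then refer to the law of $(X,\widehat L)$.

## 3 Statistical Performance Guarantees

The positive results hold for every $\kappa>0$. The negative results hold for every $\kappa\le\kappa_0$, where $\kappa_0>0$ depends on $\varphi,\Phi,K,\alpha$ and $r$. Constants $c,C>0$ may depend on these quantities, on $\kappa$, and on $B$ in (2).

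**Theorem 3.1 (Uniform efficiency).** *Under Assumptions 2.1 and 2.2 with $\kappa\le\kappa_0$, a valid uniformly efficient procedure exists if and only if $\mathcal F$ is convex. More precisely:*

*(a) If $\mathcal F$ is convex, the single-plan procedure is exactly valid and uniformly efficient. For all $T$ and $P\in\mathcal P$,*
$$\mathbb E\max_{t\le T}(\rho t-N_t)\le C\sqrt T.$$

*(b) Suppose $\mathcal F$ is not convex. For every valid efficient procedure and every large $n$, there is $P\in\mathcal P$ such that*
$$\Pr\{N_t\le(\rho-c)t\text{ for some }t\ge n\}\ge1/5.$$

Part (b) allows the bad law to depend on $n$. For a fixed law, the relevant property is topological.

**Theorem 3.2 (Efficiency).** *Under Assumptions 2.1 and 2.2 with $\kappa\le\kappa_0$, a valid efficient procedure exists if and only if $\mathcal F$ is connected. More precisely:*

*(a) If $\mathcal F$ is connected, Algorithm 1 is exactly valid and efficient.*

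*(b) Suppose $\mathcal F$ is disconnected. For every valid procedure, there is $P\in\mathcal P$ with $\rho=1$ under which $\limsup_tN_t/t\le1-c$ with positive probability.*

To state the rates, let $\lambda(u)=1$ for $u\le1$ and $\lambda(u)=u\,\lambda(\log u)$ for $u>1$. Put
$$\Lambda(T)=\lambda(\log T)=\log T\cdot\log\log T\cdot\log\log\log T\cdots,$$
where only factors exceeding one are kept.

**Theorem 3.3 (Minimax regret).** *Under Assumptions 2.1 and 2.2 with $\kappa\le\kappa_0$, the optimal order of $\mathrm{Reg}_T$ is as follows.*

| Admissible set $\mathcal F$ | Known horizon | Unknown horizon |
|---|---|---|
| convex | $\sqrt T$ | $\sqrt T$ |
| connected, not convex | $T^{2/3}$ | $T/\Lambda(T)$ |
| disconnected | $T^{2/3}$ | $T$ |

*Each entry is attained, up to a constant and for all $T\ge3$, by an exactly valid procedure. Conversely, every valid procedure has regret at least $c$ times the entry for all large $T$, with two qualifications. The bound $cT/\Lambda(T)$ holds for some $T\in[n,e^n]$, for every large $n$. The constant in the bound $cT$ depends on the procedure. In the known-horizon column, the procedure may depend on $T$, but $B$ and the historical sample size are fixed.*

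In particular, with an unknown horizon, regret $O(T/\log^{1+\varepsilon}T)$ is possible only when regret $O(\sqrt T)$ is. Revealing whether past responses hit the target does not change the lower bounds, because these indicators can be simulated from $L_t$ and the seed.

For a pairwise similarity $g$, define its *index* as the largest dimension of a space of finitely supported signed measures of total mass zero on which $\iint g$ is negative definite.

**Corollary 3.4 (Pairwise constraints).** *Let $g$ be a difference of two continuous positive semidefinite kernels, and let $\min_M\Phi<K<\max_M\Phi$. If the index is zero, then $K$ is regular and $\mathcal F$ is convex. If the index is at least two, then $\mathcal F$ is not convex, so Theorem 3.1(b) applies whenever $K$ is regular.*

## 4 Examples and Evaluation

**RBF and cosine similarities.** These kernels are positive semidefinite. Every strictly feasible level therefore falls in the first row of the table.

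**Absolute cosine on the circle.** Let $g(x,x')=|\cos(x-x')|$. The series
$$|\cos u|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}\cos 2ku$$
converges absolutely, so $g$ has the required form. The coefficient of $\cos4u$ is negative. Discretizing $\cos4x$ and $\sin4x$ on a fine regular grid shows that the index is at least two.

Now let $2/\pi<K<1$. The average of $g(x,x')$ over uniform $x$ equals $2/\pi<K$ for every $x'$. Hence $K$ is regular, and the segment from any point of $\mathcal F$ to the uniform composition stays in $\mathcal F$. This example falls in the second row.

**Absolute cosine on four directions.** Restrict $\mathcal X$ to $0^\circ,45^\circ,90^\circ,135^\circ$, with proportions $p_1,\dots,p_4$ and $u=p_1+p_3$. Then
$$\Phi=\tfrac12+(\sqrt2-1)u(1-u)+\tfrac12\{(p_1-p_3)^2+(p_2-p_4)^2\}.$$
For $1/2<K<(1+\sqrt2)/4$, the values $u=0$ and $u=1$ are feasible but $u=1/2$ is not. Only finitely many levels are irregular, since a quadratic has at most one critical value on the affine hull of each face of the simplex. All other levels in this range fall in the third row.

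**Gini coefficient.** For an attribute with finitely many positive values, a floor on the Gini coefficient gives a convex set, because $-|x-x'|$ has index zero. A nonnegative cap that excludes any composition gives a nonconvex set, because every point mass satisfies it. At regular levels, floors therefore allow uniform efficiency and such caps do not.

## 5 Concluding Remarks

**Broader Impacts.** Similarities with the same validity guarantee can differ greatly in the selection speed they permit. Under our assumptions, a user who needs uniform efficiency at arbitrary stopping times must choose a convex admissible set. A positive semidefinite similarity always gives one.

**Limitations.** The lower bounds concern pathwise constraints, which are the kind II-COS enforces. They do not cover constraints imposed only in expectation. We do not treat irregular levels, drifting streams or the estimation of the lFDR. For nonconvex sets, planning requires a global search, and we make no claim about its computational cost.

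# Supplementary Material

## A Proofs

### A.1 Auxiliary Lemmas for the Upper Bounds

**Lemma A.1 (Cells).** *There is $r_0>0$ such that the following hold for $r\le r_0$.*

*(a) The family $\{G_m\}$ is compact for $d$. Each member has an anchor, and any two members within a fixed positive distance are adjacent.*

*(b) If $\mathcal F$ is connected, any two members are joined by a chain of adjacent cells of bounded length.*

*(c) If $\mathcal F$ is convex, there is a bounded closed convex set $G_*$ that has an anchor and satisfies $G_*\cap M=\mathcal F$.*

*Proof.* (a) The center and radius of $G_m$ are continuous in $m$, so the family is compact. Each $G_m$ has an interior point in $M$. If $\Phi(m)<K$, take $m$ itself. Otherwise, move slightly from $m$ toward the point given by Assumption 2.1.

Suppose a cell contains a ball of radius $s$. Comparing support functions shows that every cell within distance $s/2$ contains the concentric ball of radius $s/2$. By compactness, there is $r_*\in(0,1]$ such that every cell contains a ball of radius $r_*$ centered in $M$. Part (a) follows for $r\le r_*/8$, with distance $r_*/2$.

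(b) The family is now connected. Cover it by finitely many open $d$-balls of radius $r_*/4$. Their intersection graph is connected, and their centers give the chains.

(c) By the proof of (a), there are $z_1,\dots,z_J\in\mathcal F$ such that each $G_m$ contains the ball of radius $r_*/2$ about some $z_j$. Their average $z$ lies in $\mathcal F$. For $m\in M$ with $\Phi(m)=K$, put $\ell_m(y)=\langle\nabla\Phi(m),y-m\rangle$. Define
$$G_*=\{y:\|y\|\le2,\ \ell_m(y)\le0\text{ for all such }m\}.$$
Differentiating along segments in $\mathcal F$ gives $\ell_m\le0$ on $\mathcal F$, so $\mathcal F\subset G_*$. Also $\ell_m\le0$ on $G_m$. Writing
$$z+y=J^{-1}\Big\{(z_j+Jy)+\sum_{i\ne j}z_i\Big\}$$
shows that $G_*$ contains the ball of radius $r_*/(2J)$ about $z$. Since $\nabla\Phi(m)\ne0$, it follows that $\ell_m(z)<0$.

If $y\in M\setminus\mathcal F$, the segment $[z,y)$ contains a point $m$ with $\Phi(m)=K$. Then $\ell_m(z)<0=\ell_m(m)$ forces $\ell_m(y)>0$, so $y\notin G_*$. Take $r_0=r_*/(8J)$. □

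**Lemma A.2 (Steering).** *Let $z$ be an anchor of $G$. Each steering step toward $z$ selects with conditional probability at least $\kappa$. After $k$ selections, the sum of their vectors $\xi_i$ has $\beta_G\ge c_1k-B_0$ and $b\ge c_1k$.*

*Proof.* Since $z\in M$, some $x$ satisfies $\langle E,\varphi(x)-z\rangle\le0$. Every arrival in the event of Assumption 2.2 for this $x$ is selected.

A selection changes $E$ to $E'$, where $\|E'\|^2\le\|E\|^2+2rw\|E\|+4w^2$. If $\|E\|\ge2/r$, this gives $\|E'\|\le\|E\|+2rw$. Otherwise $\|E'\|\le B_0$. By induction, $\|E\|\le2rW+B_0$, where $W\ge(1-\alpha)k$ is the weight selected in this run. Therefore $\beta_G\ge4rW-\|E\|\ge2rW-B_0$. Finally, $b\ge\kappa k$. □

**Lemma A.3 (Stability).** *For each cell $G$ and each $P\in\mathcal P$, some rule $a_0$ has $\mathrm{sl}_G(\mathbb E[a_0\xi])\ge2R\gamma$. Moreover,*
$$|\rho_G-\rho_{G'}|\le C\,d(G,G'),\qquad\sup_G|\widehat\rho_{G,n}-\rho_G|\le C\varepsilon_n,$$
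*where $\mathbb E\varepsilon_n\le C/\sqrt n$ and $n^{1/4}\varepsilon_n\to0$ almost surely.*

*Proof.* Approximate an anchor within $r$ by a finite mixture $\sum_jp_j\varphi(x_j)$. Let $I_j$ indicate the event of Assumption 2.2 for $x_j$, and put
$$a_0=\kappa(1-\alpha)\sum_jp_jI_j/\mathbb E[wI_j]\le1 .$$
Write $v_0=\mathbb E[a_0\xi]=(W,S,b)$. Then $W=\kappa(1-\alpha)$ and $b\ge\kappa W$, and $S/W$ is within $2r$ of the anchor. This proves the first claim.

The set $\mathcal V=\{\mathbb E[a\xi]:0\le a\le1\}$ is convex and weakly compact. Its support function is $u\mapsto\mathbb E\langle u,\xi\rangle_+$. Its Hausdorff distance from its empirical version $\widehat{\mathcal V}$ is therefore
$$\varepsilon_n=\sup_{\|u\|\le1}\Big|n^{-1}\sum_{i\le n}\langle u,\xi_i\rangle_+-\mathbb E\langle u,\xi\rangle_+\Big|.$$
Symmetrization and contraction [6] give $\mathbb E\varepsilon_n\le(4/n)\,\mathbb E\|\sum_i\pm\xi_i\|\le C/\sqrt n$, with independent random signs. The bounded differences inequality gives $\Pr\{\varepsilon_n>\mathbb E\varepsilon_n+s\}\le e^{-cns^2}$. Borel–Cantelli yields the almost sure claim.

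The selection rate is the linear function $N(v)=(W-b)/(1-\alpha)$. Suppose $v\in\mathcal V$ has $\mathrm{sl}_G(v)\ge-\varepsilon$. Mixing in $v_0$ with weight $\varepsilon/(\varepsilon+2R\gamma)$ gives a point of $\mathcal V\cap\Gamma_G$. Hence $N(v)\le\rho_G+C\varepsilon$.

Applied to a maximizer for $G'$, together with (3), this proves the Lipschitz bound. Applied to the point of $\mathcal V$ nearest an empirical maximizer, it gives $\widehat\rho_{G,n}\le\rho_G+C\varepsilon_n$.

For the reverse inequality, we may assume $\varepsilon_n\le\gamma$. Mix $v_0$ into a maximizer for $G$ with weight $\varepsilon_n/\gamma$. The result has slack at least $2R\varepsilon_n$. Its nearest point in $\widehat{\mathcal V}$ thus lies in $\Gamma_G$ and has rate at least $\rho_G-C\varepsilon_n$. □

**Lemma A.4 (Schedule).** *For $a\ge1$ and $u>0$, we have $\lambda(au)\le a^2\lambda(u)$. The points $x_k$ have intensity $1/\lambda$ on $(0,\infty)$. For $n\ge1$, we have $\int_n^{e^n}du/\lambda(u)=1$.*

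*Proof.* The function $\lambda$ is continuous and piecewise smooth. Let $h(u)=u\lambda'(u)/\lambda(u)$. Then $h=0$ on $(0,1)$, $h=1$ on $(1,e)$, and $h(u)=1+h(\log u)/\log u$ beyond $e$. Thus $h\le2$ up to $e^e$, and inductively $h\le1+2/e<2$ afterward. Integration gives the first claim.

By a change of variables, each $x_k$ has density $1/\lambda$ on its range, and these ranges tile $(0,\infty)$ up to endpoints. Exactly one $x_k$ lies in $[n,e^n)$, which gives the integral. □

### A.2 Auxiliary Lemmas for the Lower Bounds

For a finite set $\mathcal X_0\subset\mathcal X$ and a probability vector $p$ on it, write $m(p)=\sum_xp_x\varphi(x)$ and $\mathcal F_0=\{p:m(p)\in\mathcal F\}$. Distances between vectors indexed by covariate values or atoms are in $\ell_1$.

**Lemma A.5 (Finite reduction).** *Finite mixtures with $\Phi<K$ are dense in $\mathcal F$. Any finite subset of $\mathcal X$ can be enlarged to a finite $\mathcal X_0$ such that $\varphi(\mathcal X_0)$ is an $r$-net of $\varphi(\mathcal X)$ and*
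$$\operatorname{dist}(p,\mathcal F_0)\le C\{\Phi(m(p))-K\}_+ .$$

*Proof.* By compactness, there is $\eta_0>0$ such that $\min_x\langle\nabla\Phi(m),\varphi(x)-m\rangle\le-2\eta_0$ whenever $m\in M$ and $|\Phi(m)-K|\le\eta_0$. Density follows by a small step in this direction and approximation.

Choose $\mathcal X_0$ so that $\mathcal F_0\neq\emptyset$, the net condition holds, and the same minimum over $\mathcal X_0$ is at most $-\eta_0$. Suppose $\eta=\Phi(m(p))-K>0$ is small. Moving $p$ a fraction $2\eta/\eta_0$ toward the minimizing vertex gives a value at most $K-\eta+C\eta^2\le K$. For larger $\eta$, the bound is trivial. □

The next lemma is the main construction. It encodes a convex function in the distribution of the lFDR, so that the optimal rules become finitely many isolated points.

**Lemma A.6 (Every nonconvex set has a tie).** *Suppose $\mathcal F$ is not convex. There are a set $\mathcal X_0$ as in Lemma A.5, a finitely supported law $\pi$ on $\mathcal X_0\times[0,1]$, and a family $\mathcal A$ of at least two sets of atoms, with the following properties.*

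*(a) Each $x\in\mathcal X_0$ carries an atom with $L<\alpha$. One further atom $e_0$ has mass at least $3/4$ and belongs to no $A\in\mathcal A$.*

*(b) The rules $\mathbb I_A$, $A\in\mathcal A$, are feasible and have a common rate $\rho_0=\pi(A)>0$.*

*(c) Let $y\ge0$ be indexed by atoms and satisfy $\sum_ey_e(L_e-\alpha)\le0$. Let $\zeta(y)$ be the distance of $(\sum_{e:X_e=x}y_ew_e)_x$ from the cone $\mathbb R_+\mathcal F_0$. Then*
$$\rho_0-\|y\|_1\ge c\min_{A\in\mathcal A}\|y-\pi\mathbb I_A\|_1-C\{\|(y-\pi)_+\|_1+\zeta(y)\}.$$

*Proof. Step 1: two minimizers.* By Lemma A.5, we can choose $\mathcal X_0$ so that the compact set $\mathcal F_0$ is not convex. Pick $z\notin\mathcal F_0$ in the relative interior of its convex hull.

Consider the convex envelope of the function $-\sum_x\sqrt{p_x}$ restricted to $\mathcal F_0$. By Carathéodory's theorem and compactness, its value at $z$ is attained by a mixture of points of $\mathcal F_0$. This mixture involves two distinct points $p^1,p^2$. The envelope has a supporting affine function at $z$, and affine functions on the simplex are linear. Hence there are numbers $\omega_x$ such that
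$$\sum_x(\omega_xp_x-\sqrt{p_x})\ge0\ \text{ on }\mathcal F_0,\quad\text{with equality at }p^1\text{ and }p^2.$$

*Step 2: isolating the minimizers.* Choose $0<\eta<1/|\mathcal X_0|$ with $\omega_x\eta<\sqrt\eta$ for all $x$. Let $\psi_x$ be the piecewise linear interpolant of $u\mapsto\omega_xu-\sqrt u$ at the knots $0,\eta,p^1_x,p^2_x,1$. Extend it linearly beyond $1$. Its successive slopes on $[0,1]$ strictly increase, and the first is negative. Put
$$f(u)=\sum_x\psi_x(u_x),\qquad\mathcal Z=\{p\in\mathcal F_0:f(p)=0\}.$$

By strict convexity, the interpolation gap on $[0,1]$ is at least a constant times the distance to the nearest knot. So $f\ge0$ on $\mathcal F_0$, and $\mathcal Z$ is a finite set containing $p^1$ and $p^2$ whose points have knots as coordinates. The gap bound near $\mathcal Z$, and compactness away from it, give
$$f(p)\ge c\operatorname{dist}(p,\mathcal Z)\qquad(p\in\mathcal F_0). \tag{4}$$

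For $s\ge1$, convexity gives
$$\psi_x(su)\ge s\psi_x(u)+(s-1)\{u\psi_x'(u+)-\psi_x(u)\}.$$
The expression in braces is nonnegative, and it is at least $c$ when $u\ge\eta$. Some coordinate of $p$ exceeds $\eta$. Using Lipschitz continuity when $s<1$, we obtain
$$f(sp)\ge f(p)+c(s-1)_+-C(1-s)_+\qquad(p\in\mathcal F_0,\ s\ge0). \tag{5}$$

*Step 3: the law.* Each linear piece $e$ of $\psi_x$ in $[0,1]$, with length $\ell_e$ and slope $v_e$, defines an atom:
$$X_e=x,\qquad w_e=1-L_e=\frac{1-\alpha}{1+\varepsilon v_e},\qquad\pi_e=\frac{\mu\ell_e}{w_e}.$$
Take $\varepsilon>0$ small enough that all $w_e\in(0,1]$. Then take $\mu>0$ small enough that these masses total at most $1/4$. Put the remaining mass on an atom $e_0$ with $L=1$.

For $e\ne e_0$, we have $\alpha-L_e=-\varepsilon v_ew_e$. This proves (a).

For $p\in\mathcal Z$, let $A_p$ consist of the pieces of $\psi_x$ inside $[0,p_x]$, over all $x$. Selecting $A_p$ gives weight $\mu$, composition $p$, and FSR slack $-\varepsilon\mu f(p)=0$. Thus (b) holds with $\mathcal A=\{A_p:p\in\mathcal Z\}$ and $\rho_0=\mu/(1-\alpha)$.

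*Step 4: the inequality.* First take any $0\le y\le\pi$, without imposing the FSR condition. For $e\ne e_0$, put $u_e=y_ew_e/\mu\in[0,\ell_e]$. Let $u=(u_x)_x$ be the totals over each $x$. The FSR slack is
$$b(y)=\sum_ey_e(\alpha-L_e)=-\varepsilon\mu\{f(u)+D\},$$
where
$$D=\sum_{e\ne e_0}v_eu_e-f(u)+\frac{(1-\alpha)y_{e_0}}{\varepsilon\mu}.$$

Let $y^\flat(u)$ be the selection that omits $e_0$ and fills the pieces of each $\psi_x$ from left to right up to $u_x$. Write $u_e^\flat$ for its filled lengths. Fix $x$, and let $j$ be a piece containing $u_x$. Summing over the pieces of $\psi_x$ gives
$$\sum_ev_eu_e-\psi_x(u_x)=\sum_{e\ne j}|v_e-v_j|\,|u_e-u_e^\flat|\ge c\sum_e|u_e-u_e^\flat|,$$
because the differences $u_e-u_e^\flat$ sum to zero. Hence $D\ge c\|y-y^\flat(u)\|_1$. The map $y^\flat$ is Lipschitz, and $y^\flat(p)=\pi\mathbb I_{A_p}$ for $p\in\mathcal Z$.

Let $\mathrm{err}=(-b(y))_++\zeta(y)$. Choose $s\ge0$ and $p\in\mathcal F_0$ with $\|u-sp\|_1=\zeta(y)/\mu$. The formula for $b(y)$ and (5) give
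$$D+f(p)+(s-1)_+\le C\{(1-s)_++\mathrm{err}\}.$$
In particular, $(s-1)_+\le C\,\mathrm{err}$. Together with (4), we get
$$\min_A\|y-\pi\mathbb I_A\|_1\le C\{D+\operatorname{dist}(p,\mathcal Z)+|1-s|+\mathrm{err}\}\le C\{(1-s)_++\mathrm{err}\}.$$
On the other hand,
$$(1-\alpha)(\rho_0-\|y\|_1)=\mu(1-\|u\|_1)+b(y)\ge\mu(1-s)_+-C\,\mathrm{err}.$$
Combining the last two displays gives
$$\rho_0-\|y\|_1\ge c\min_A\|y-\pi\mathbb I_A\|_1-C\,\mathrm{err}.$$
For $y$ as in (c), apply this inequality to $y\wedge\pi$. Every term is Lipschitz in $y$, so (c) follows. □

**Lemma A.7 (Cost of a tie).** *Suppose $\mathcal F$ is not convex. Fix a valid procedure and a large $n$, and put $\theta=1/(4\sqrt n)$. There are a law $P\in\mathcal P$, nonnegative nondecreasing adapted processes $H_t,H_t'$, and variables $\Xi_t\ge0$ such that*
$$\rho t-N_t\ge cZ_t-C(\Xi_t+1),\qquad Z_t:=\min\{H_t,\ H_t'+\theta t\}, \tag{6}$$
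$$H_t+H_t'\ge2c_0t-\Xi_t,\qquad\Pr\{H_n'\le H_n\}\ge1/4. \tag{7}$$
*Here $c_0>0$ is a constant and $\mathbb E\Xi_t\le C\sqrt t$. Also $\Pr\{\Xi_t>st\}\le Ce^{-cs^2t}$ for all $s>0$.*

*Proof.* Use Lemma A.6. Let $H_t(A)$ count the times $i\le t$ at which $\delta_i\ne\mathbb I_A(X_i,L_i)$. Choose a minimizer of $H_n(\cdot)$ over $\mathcal A$, breaking ties in a fixed order. Since $|\mathcal A|\ge2$, some $A$ differs from this minimizer with probability at least $1/2$ under $\pi$. Put
$$H_t=H_t(A),\qquad H'_t=\min_{A'\ne A}H_t(A'),\qquad P=\pi+\theta\pi\mathbb I_A-\theta\rho_0\mathbb I_{\{e_0\}}.$$

By Lemma A.6(a), $P\in\mathcal P$ for all sufficiently small $\kappa$, uniformly in $n$. Also $\mathrm{KL}(P\|\pi)\le\chi^2(P\|\pi)\le\theta^2$. By time $n$, the procedure has seen at most $2n$ observations, including its historical sample. Pinsker's inequality bounds the total variation between their two laws by $1/4$. This proves the probability bound in (7).

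Let $\Xi_t$ be the $\ell_1$ distance between the vector of arrival counts and $tP$. Its stated bounds follow from Hoeffding's inequality. The members of $\mathcal A$ are distinct and have equal mass, so
$$c_0=\min_{A'\ne A''}\pi(A'\setminus A'')>0.$$
Every arrival in $A\triangle A'$ contributes to $H_t(A)+H_t(A')$. This proves the rest of (7).

The rule $\mathbb I_A$ shows that $\rho\ge(1+\theta)\rho_0$. Let $\mathbf n_t$ be the vector of selected counts, and apply Lemma A.6(c) to $y=\mathbf n_t/\{(1+\theta)t\}$. Since $P\le(1+\theta)\pi$, we have $\|(y-\pi)_+\|_1\le\Xi_t/t$. Validity and Lemma A.5 give $\zeta(y)\le C/t$. Therefore
$$\rho t-N_t\ge c\min_{A'}\|\mathbf n_t-(1+\theta)t\pi\mathbb I_{A'}\|_1-C(\Xi_t+1).$$
Summing separately over the atoms inside and outside $A'$ shows that this norm is at least $H_t(A')+\theta t\,\pi(A'\setminus A)-\Xi_t$. This gives (6). □

We record a consequence for procedures that do not depend on a horizon. Fix a small $c_2\in(0,c_0]$. For large $n$, the event
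$$\mathcal E=\{H'_n\le H_n\}\cap\{\Xi_t\le c_2t\text{ for all }t\ge n\}$$
has probability at least $1/5$. Let $\sigma$ be the first $t>n$ with $H_t<H_t'$, or $\infty$ if there is none.

On $\mathcal E$, (7) gives $H_t\ge c_0t/2$ for $n\le t<\sigma$. From time $\sigma$ on, both $H_t$ and $H_t'$ are at least $H_{\sigma-1}$. Thus, on $\mathcal E$ and for large $n$,
$$Z_t\ge\theta t\quad(n\le t<\sigma),\qquad Z_t\ge c_0\sigma/4\quad(t\ge\sigma). \tag{8}$$

### A.3 Proof of Proposition 2.3

Let $D_s$ be the distance of the greedy sum from $\Gamma_G$ after step $s$, with $D_0=0$. It can increase only when $D_{s-1}\le\sqrt s/(2\gamma)$. Hence $D_s\le\sqrt s/(2\gamma)+2$.

At a greedy step, the steering run has made $k\ge C_1\sqrt s$ selections. The greedy sum therefore has slack at least $-2RD_s\ge-c_1k$. This inequality persists during steering steps. Lemma A.2 and superadditivity now give $\beta_G\ge-B_0$ and $b\ge0$ for the total.

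Define
$$q_s=\begin{cases}\delta_s/\kappa&\text{at a steering step},\\ \delta_s-(D_s^2-D_{s-1}^2)/\sqrt s&\text{at a greedy step}.\end{cases}$$
These variables are uniformly bounded. We claim that
$$\mathbb E[q_s\mid\text{past}]\ge\rho_G-3/\sqrt s. \tag{9}$$
At a steering step, the left side is at least $1$.

At a greedy step, let $u$ be $v$ minus its projection on $\Gamma_G$. Then $\|u\|=D(v)$, and $\langle u,y\rangle\le0$ for all $y\in\Gamma_G$. Also,
$$\Delta(\xi):=D(v+\xi)^2-D(v)^2\le2\langle u,\xi\rangle+3.$$

If $D(v)\le\sqrt s/(2\gamma)$, then $\sqrt s\,q_s=(\sqrt s-\Delta)_+\ge a(\sqrt s-\Delta)$ for every rule $a$. Taking expectations, and then the supremum over rules with $\mathbb E[a\xi]\in\Gamma_G$, gives (9).

Otherwise, $\sqrt s\,q_s\ge(-\Delta)_+\ge-a_0\Delta$. By Lemma A.3, $\Gamma_G$ contains the ball of radius $\gamma$ about $\mathbb E[a_0\xi]$. Hence $\mathbb E[-a_0\Delta]\ge2\gamma D(v)-3\ge\sqrt s-3$, and (9) holds again.

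Summation by parts gives $\sum_{s\le t}(D_s^2-D_{s-1}^2)/\sqrt s\ge0$. There are at most $C_1\sqrt t+1$ steering selections by time $t$. Therefore $\sum_{s\le t}q_s\le N_t+C\sqrt t$. The proposition follows with
$$Q_t=\sum_{s\le t}\big(\mathbb E[q_s\mid\text{past}]-q_s\big).\qquad\square$$

### A.4 Validity and a Pathwise Bound for Algorithm 1

The arguments in this section also cover the two single-plan versions.

**Validity.** Every steering run and every routine has $b\ge0$ at all times, so (1) holds. By Lemma A.2, the first move ends after at most $3B_0/c_1+1$ selections.

Each completed chain step leaves the total sum with $\beta_G\ge2B_0$ for the current cell $G$. A routine keeps this quantity at least $B_0$. The next chain step steers toward an anchor of $G$, so it keeps $\beta_G\ge0$. Thus $m_t\in G\cap M\subset\mathcal F$ after the first move, and the procedure is exactly valid.

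**Cost of moving.** Suppose a chain step $(G,G')$ starts with $N$ selected individuals. By (3), $\beta_{G'}\ge-d(G,G')N$ at that moment. By Lemma A.2, the step makes at most
$$C\{d(G,G')N+1\} \tag{10}$$
selections.

Let $n_k$ be the sample size at the end of move $k$. Chains have bounded length, so $n_k\le C\max\{t_k,n_{k-1}\}$ for $k\ge1$. Since $t_{k+1}/t_k\to\infty$ uniformly in $x_0$, Algorithm 1 satisfies
$$n_k\le Ct_k,\qquad\sum_{j\le k}t_j\le Ct_k,\qquad\sum_{j\le k}\sqrt{t_j}\le C\sqrt{t_k}. \tag{11}$$

**Shortfall.** Let $J_t$ count the selections made during moves up to time $t$. Let $\widehat G(s)$ be the latest plan made before time $s$. Put $q_s=\delta_s/\kappa$ during moves, and define $q_s$ as in Section A.3 during routines, using each routine's own clock. Summing that argument over all phases and using (11) gives
$$\rho t-N_t\le t_0+\sum_{t_0<s\le t}(\rho-\rho_{\widehat G(s)})+J_t/\kappa+C\sqrt t+Q_t. \tag{12}$$
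Here $Q$ is again a mean-zero martingale with uniformly bounded increments.

### A.5 Proof of Theorem 3.1

(a) We have $t_0=0$, $\rho_{G_*}=\rho$ and $J_t\le C$. Hence (12) gives $\rho t-N_t\le C\sqrt t+Q_t$. Doob's inequality yields the bound on the maximum. Azuma's inequality, summed over $t\ge n$, yields uniform efficiency.

(b) Use Lemma A.7 and (8). Almost surely, $\Xi_t/t\to0$. On $\mathcal E\cap\{\sigma=\infty\}$, inequality (6) then gives $\limsup_tN_t/t\le\rho-c\theta$. Efficiency therefore forces $\sigma<\infty$ almost surely on $\mathcal E$. On that event,
$$\rho\sigma-N_\sigma\ge cc_0\sigma/4-C(c_2\sigma+1)\ge c'\sigma,$$
provided $c_2$ is small and $n$ is large. This proves (b). Uniform efficiency implies efficiency and contradicts the conclusion of (b), so the equivalence follows. □

### A.6 Proof of Theorem 3.2

(a) Lemma A.3 gives
$$\rho-\rho_{\widehat G_k}\le t_k^{-1/4}+C(\varepsilon_{t_k}+1/t_k), \tag{13}$$
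which tends to zero almost surely. Let $\mathcal G^*$ be the set of cells maximizing $\rho_G$. Continuity and compactness give $d(\widehat G_k,\mathcal G^*)\to0$.

Since $n^{1/4}\varepsilon_n\to0$, for all large $k$ every cell in $\mathcal G^*$ has a candidate within distance $1/t_k$. The algorithm chooses a closest candidate, so
$$d(\widehat G_{k-1},\widehat G_k)\le d(\widehat G_{k-1},\mathcal G^*)+1/t_k\to0 .$$
Consecutive plans are thus eventually adjacent. By (10) and (11), move $k$ makes $o(t_k)$ selections, and so $J_t=o(t)$. Also $Q_t=o(t)$ almost surely. The right side of (12) is therefore $o(t)$.

(b) Split $\mathcal F$ into nonempty compact sets $\mathcal F^1,\mathcal F^2$ at distance $4\eta>0$. By Lemma A.5, there are probability vectors $p^1,p^2$ with full support on a common $\mathcal X_0$ such that $m(p^j)\in\mathcal F^j$. Let $P^j$ have $X\sim p^j$ and $L=0$. For small $\kappa$, both laws belong to $\mathcal P$ and have capacity $1$.

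Under these laws, validity gives $\operatorname{dist}(m_t,\mathcal F)\le C/N_t$. One selection moves $m_t$ by at most $2/N_t$. So there is a constant $n_1$ such that, once $N_t\ge n_1$, the composition stays forever within $\eta$ of the same piece $\mathcal F^j$.

If $N_t$ almost surely never reaches $n_1$ under $P^1$, the claim holds for $P^1$. Otherwise, there are $t$ and $j$ for which the event
$$\{N_t\ge n_1,\ \operatorname{dist}(m_t,\mathcal F^j)\le\eta\}$$
has positive probability under $P^1$. The two laws are equivalent on finite samples, so it also has positive probability under $P^{3-j}$.

On this event, $\|m_T-m(p^{3-j})\|\ge3\eta$ for all $T\ge t$. The average of $\varphi(X_i)$ over all $T$ arrivals converges to $m(p^{3-j})$. It also lies within $2(1-N_T/T)$ of $m_T$. Hence $\limsup_TN_T/T\le1-3\eta/2$ almost surely on the event. □

### A.7 Proof of Theorem 3.3

**Upper bounds.** The convex row follows from Theorem 3.1(a), and the bound $T$ is trivial.

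With a known horizon, Lemma A.3 gives $\mathbb E(\rho-\rho_{\widehat G_0})\le C/\sqrt{t_0}$. Also $J_T\le C$. Then (12) gives
$$\mathrm{Reg}_T\le C(t_0+T/\sqrt{t_0}+\sqrt T)\le CT^{2/3}.$$

For Algorithm 1, let $\tau=t_k$ be the last planning time not exceeding $T$. Condition on $x_0$ and combine (11), (12) and (13) to obtain
$$\mathrm{Reg}_T\le C\,\mathbb E[\tau+T\tau^{-1/4}]+C\sqrt T .$$
Since $T<x_{k+1}^8=e^{8x_k}$, Lemma A.4 gives
$$\tau^{-1/4}\le64/\log^2T\le64/\Lambda(T).$$
With $y=T^{1/8}$, the same lemma gives
$$\mathbb E\tau\le1+\int_0^y\frac{x^8}{\lambda(x)}dx\le1+\frac{y^2}{\lambda(y)}\int_0^yx^6dx=1+\frac{T}{7\Lambda(y)}\le1+\frac{10T}{\Lambda(T)}.$$
Thus $\mathrm{Reg}_T\le CT/\Lambda(T)$.

**The lower bound $\sqrt T$.** Let $X\sim p$ have full support on $\mathcal X_0$, with $m(p)\in\mathcal F$. Independently, let $L=\alpha\pm\eta$ with equal probabilities, where $\eta=\min\{\alpha,1-\alpha\}/2$. This law lies in $\mathcal P$ for small $\kappa$ and has $\rho=1$. By (1), $T-N_T$ is at least the positive part of the excess of high-$L$ arrivals over low-$L$ arrivals. Its expectation is at least $c\sqrt T$.

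**The lower bound $T^{2/3}$.** Apply Lemma A.7 with $n=\lceil T^{2/3}\rceil$. On $\{H_n'\le H_n\}$, (7) gives $H_T\ge H_n\ge c_0n-\Xi_n/2$. Hence
$$\mathbb EZ_T\ge\tfrac14\min\{c_0n,\theta T\}-C\sqrt n\ge cT^{2/3}$$
for large $T$. Now use (6).

**The lower bound $T/\Lambda(T)$.** Apply Lemma A.7 and put $T=\lfloor e^n\rfloor$. One of the events $\mathcal E\cap\{\sigma>T/2\}$ and $\mathcal E\cap\{\sigma\le T/2\}$ has probability at least $1/10$.

On the first event, (8) gives $Z_T\ge\theta T$ for large $n$. In that case,
$$\mathrm{Reg}_T\ge cT/\sqrt n\ge cT/\Lambda(T).$$

On the second event, (8) gives $\sum_{t=\sigma}^{2\sigma}Z_t/t^2\ge c_0/16$. Since $Z_t\ge0$, inequality (6) then yields
$$\sum_{t=n}^T\frac{\mathrm{Reg}_t}{t^2}\ge c-\frac C{\sqrt n}.$$
By Lemma A.4, $\sum_{t=n}^T1/\{t\Lambda(t)\}\le2$. So $\mathrm{Reg}_t\ge c't/\Lambda(t)$ for some $t\in[n,T]$.

**The lower bound $T$.** Under the law in Theorem 3.2(b), $1-N_T/T$ is nonnegative. Fatou's lemma gives $\liminf_T\mathrm{Reg}_T/T>0$. □

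### A.8 Proof of Corollary 3.4

If the index is zero, $\Phi$ is convex on $M$, and so $\mathcal F$ is convex. Take $z\in M$ with $\Phi(z)<K$. Whenever $\Phi(m)=K$, convexity gives
$$\langle\nabla\Phi(m),z-m\rangle\le\Phi(z)-K<0.$$
Since $z\in M$, the left side is also negative for some $\varphi(x)$ in place of $z$. Thus $K$ is regular.

Now let the index be at least two. Choose a finite set that supports a two-dimensional negative space, together with one mixture having $\Phi<K$ and one having $\Phi>K$. We may give both mixtures full support. The segment between them contains a full-support point $p$ with $\Phi(m(p))=K$ that is a limit of infeasible points.

The negative space contains a vector $v\ne0$ along which the derivative of $\Phi\circ m$ at $p$ vanishes. For small $\varepsilon>0$, both $p\pm\varepsilon v$ have full support and are strictly feasible. The same holds for $q\pm\varepsilon v$ when $q$ is close to $p$. Choosing such a $q$ infeasible gives two points of $\mathcal F$ whose midpoint is not in $\mathcal F$. □
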